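\documentclass{article}
\usepackage{amsmath,amssymb,enumitem}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\stmt}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\pf}{\par\smallskip\noindent\textbf{Proof}\par\noindent}
\newcommand{\done}{\hfill$\square$\par}

\title{Private limited-distance computation for many parties\\ with hashes of nearly optimal polylogarithmic length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A keyed hash can let a third party measure the distance between two signals when they are close, and tell him nothing more when they are far apart. When $n$ signals are hashed under one key, the known information-theoretic solutions have a length that grows polynomially with $n$ or with the dimension of the signals.

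We show that for Hamming distance both can be avoided, and we determine the true cost. For fixed $r$, we construct a hash of $O(\log^{r+1}n)$ bits, in any dimension, that reveals distances up to $r$, while the hashes of any $n$ signals at pairwise distance at least $2r+1$ are jointly almost uniform. We prove that every such hash, linear or not, needs $\log^{r+1-o(1)}n$ bits. If privacy must already hold at distance $2r$, the length jumps to $\Omega(n)$. For growing $r$ and any constant gap factor above two, the optimal length is $\min\{n,\binom{r+\log n}{r}\}^{\Theta(1)}$. The hash is a sum of products of modular hashes, and it also protects data made of well-separated clusters.
\end{abstract}

\section{Introduction}

Suppose that many parties each hold a signal and want to find out which of the signals nearly coincide. They are willing to use a third party, Charlie, for the comparisons, but they do not want him to learn anything about signals that match nothing.

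More formally, $n$ parties hold strings $x_1,\dots,x_n\in\Sigma^N$ and share a secret key. Each sends Charlie one hash $Q(x_j)$. From two hashes Charlie must recognize whether the signals are within Hamming distance $r$. If all the signals are at distance at least $R$ from one another, the $n$ hashes together must tell him nothing else. He has unlimited computing power. How long must a hash be?

Jimenez and Raj \cite{JR} study the two-party Euclidean version of this problem. They use the modular hash $\lfloor Ax+U\rfloor \bmod k$ of \cite{SMH}, a relative of the embeddings of \cite{BR}. Its attraction is that its length does not depend on $N$. They close by asking for a multiparty version. Simply reusing the key does not give one. If $x_1+x_4=x_2+x_3$, then every component of $Q(x_1)+Q(x_4)-Q(x_2)-Q(x_3)$ is $-1$, $0$ or $1$ modulo $k$, however distant the four signals are.

Three known approaches do survive many signals. The parties can run a two-party protocol \cite{JR,FKN} with a separate key for each pair, which makes each message proportional to $n$. They can apply a random function to every version of the signal with $r$ positions erased, as in wildcard search \cite{Li}, which takes $\binom Nr$ tags. Or they can sharpen a locality-sensitive hash \cite{IM} and rehash its value, as Riazi et al.\ do \cite{Riazi}. Distant signals must then collide with probability inverse polynomial in $n$, and coordinate sampling gives length $n^{\Theta(r/R)}$. On the negative side, Boldyreva and Chenette \cite{BC} show that optimally secure fuzzy search needs long ciphertexts for general closeness relations, and Zhandry and Zhang \cite{ZZ} rule out ideal order-revealing encryption in idealized models. Neither result determines the length for Hamming distance. Predicate encryption \cite{SSW} offers another route, with computational security only.

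In this paper we reduce the length to a polylogarithm of $n$, independent of $N$, and prove that the exponent of the polylogarithm is optimal. For fixed $r$ and $R$ the optimal length is
\[
\Omega(n)\quad\text{if } r<R\le 2r,\qquad\qquad (\log n)^{r+1+o(1)}\quad\text{if } R\ge 2r+1 .
\]
We also determine its logarithm, up to a constant factor, for every $r$ when $2r<R=O(r)$. The lower bounds assume nothing about the form of the hash or the decoder. To our knowledge, neither a dimension-free hash of length $n^{o(1)}$ for fixed $r,R$ nor these lower bounds were known.

Several ingredients have precedents. Reed--Solomon syndromes are standard sketches for Hamming distance \cite{PL}. Polynomials placed on the vertices of a graph, and made to agree at a point attached to each edge, were used for bootstrap percolation in \cite{HHQ}. Our halving argument resembles the proof of the minimum distance of Reed--Muller codes, and halving also produces the factor $\log^r n$ in the data-dependent dictionaries of \cite{CGL}. Our main lower bound is modelled on Shearer's inequality \cite{CGFS} and the representation of exchangeable arrays \cite{Aldous}. It is made finite by conditioning on random samples, as in \cite{Ishigami,RT}. None of these results is used as a black box.

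Section 2 defines the hash and Section 3 gives the protocol. Section 4 contains the lower bounds and Section 5 our conclusions. All proofs are in Section 6.

\section{Limited Distance Computation with a Reusable Key}

Logarithms are to base 2, $\Sigma$ is a finite alphabet, and $\dist$ is Hamming distance. A tuple of signals is \emph{$R$-separated} if its pairwise distances are all at least $R$. Distributions are compared in total variation distance.

\subsection{Reusable Hashing}

\stmt{Definition:} Let $1\le r<R$ be integers. An \emph{$(n,r,R)$-scheme} of length $M$, error $\epsilon$ and leakage $\delta$ is a random function $Q:\Sigma^N\to\{0,1\}^M$, together with a fixed decoder $D$, such that
\begin{enumerate}
\item $\Pp(D(Q(x),Q(y))=1)$ is at least $1-\epsilon$ if $1\le\dist(x,y)\le r$, and at most $\epsilon$ if $\dist(x,y)\ge R$;
\item for every $k\le n$, the hashes of any two $R$-separated $k$-tuples have joint distributions within $\delta$ of each other.
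\end{enumerate}
We write $M^*(n,r,R)$ for the least $M$ such that a scheme of length $M$, error $1/n$ and leakage $1/4$ exists for every $\Sigma$ and $N$.

\medskip
The key is the choice of $Q$, and its size is unrestricted. Both conditions involve only distinct signals. Hashes that use private coins are therefore covered, by placing one set of coins for each signal in the key. The definition is deliberately weak, which strengthens the lower bounds. Our construction achieves more, including privacy when some signals are close.

\stmt{Definition:} A tuple is \emph{$(\Delta,R)$-clustered} if it splits into groups, with distances at most $\Delta$ inside a group and at least $R$ between groups. Its \emph{pattern} consists of the partition of the indices into groups and, for each two members of the same group, the set of positions at which they differ.

\subsection{Sums of Products of Modular Hashes}

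Fix $n\ge2$, $r\ge1$, $\Delta\ge0$ and a prime $q$, and put
\[
R=2r+2\Delta+1,\qquad d=\lfloor\log n\rfloor+2\Delta,\qquad m=\binom{d+r}{r}.
\]
Let $\cP_e$ be the space of homogeneous polynomials (forms) of degree $e$ over $\F_q$ in the variables $\xi_0,\dots,\xi_r$. Thus $\dim\cP_d=m$. Draw $\alpha_1,\dots,\alpha_N\in\F_q$ independently and uniformly, and attach to coordinate $i$ the linear form
\[
\ell_i=\xi_0+\alpha_i\xi_1+\dots+\alpha_i^r\xi_r .
\]
Any $r+1$ of these forms with distinct $\alpha_i$ are a basis of $\cP_1$.

\stmt{Definition:} A \emph{modular hash} is a function $h:\Sigma^N\to\cP_1$ of the form
\[
h(x)=U+\sum_{i=1}^N\rho_i(x_i)\,\ell_i,\qquad U\in\cP_1,\quad\rho_i:\Sigma\to\F_q .
\]
The \emph{product hash} is $Q(x)=(f_0(x),\dots,f_r(x))\in\cP_d^{\,r+1}$, where the $f_j$ are, given $\alpha$, independent copies of
\begin{equation}\label{eq:hash}
f(x)=\sum_{t=1}^{nm}c_t\,h_{t,1}(x)\,h_{t,2}(x)\cdots h_{t,d}(x).
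\end{equation}
Here the $c_t\in\F_q$ and the modular hashes $h_{t,j}$ are independent and uniform.

\medskip
For binary signals a modular hash is just $Ax+U \bmod q$ with a structured matrix $A$. If $x$ and $y$ differ in a set $T$ of positions, then $h(x)$ and $h(y)$ agree wherever the forms $\ell_i$, $i\in T$, all vanish. Sums and products preserve this agreement. Such points exist when $|T|\le r$, and the decoder looks for them.

\stmt{Definition:} The \emph{decoder} returns the least $s\in\{0,\dots,r\}$ for which the $r+1$ forms $f_j(x)-f_j(y)$ have a common zero $(\xi_0,\dots,\xi_s,0,\dots,0)\ne0$ over $\F_q$. If there is no such $s$, it returns $r+1$. It uses no part of the key.

\stmt{Theorem 1.} Let $\gamma=(n^2R^2+(r+1)nmd)/q$. For every $\Sigma$ and $N$:
\begin{enumerate}[label=(\alph*)]
\item For all $x,y$, the decoder returns $\min\{\dist(x,y),r+1\}$ with probability at least $1-\gamma$.
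\item The hashes of a $(\Delta,R)$-clustered tuple of at most $n$ signals are within $\gamma$ of a distribution that depends only on its pattern.
\item If $\Delta=0$, the hashes of a $(2r+1)$-separated tuple of at most $n$ signals are within $\gamma$ of being independent and uniform.
\end{enumerate}

The hash consists of $(r+1)m$ field elements. Since $m\le2^{d+r}$, a prescribed $\gamma$ is reached with
\begin{equation}\label{eq:length}
M=(r+1)\binom{\lfloor\log n\rfloor+2\Delta+r}{r}\cdot O\big(\log(n/\gamma)+r+\Delta\big)
\end{equation}
bits. For fixed $r$ and $\Delta$ this is $O(\log^r n\cdot\log(n/\gamma))$. The key size and the hashing time are polynomial in $n$, $N$, $|\Sigma|$ and $\log(1/\gamma)$ whenever $r+\Delta=O(\log n)$.

The theorem follows from three propositions, in which $\alpha$ is fixed. Let $V_e$ be the linear span of all products of $e$ modular hashes, with $V_0=\F_q$. It is a space of functions $\Sigma^N\to\cP_e$ that contains the constant functions. Let $\dist_\alpha(x,y)$ be the number of distinct values $\alpha_i$ among the positions where $x_i\ne y_i$. It satisfies the triangle inequality.

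\stmt{Proposition 1.} Let $X=G_1\cup\dots\cup G_k\subseteq\Sigma^N$ have at most $n$ elements. Suppose $\dist\le\Delta$ inside each $G_j$ and $\dist_\alpha\ge R$ between different ones. Then
\[
V_d|_X=V_d|_{G_1}\oplus\dots\oplus V_d|_{G_k}.
\]

This is the heart of the construction: a uniform element of $V_d$ is exactly independent on the different groups. The idea is that one unit of degree suffices to halve the support of a linear dependency.

\stmt{Proposition 2.} If $f_0,\dots,f_r$ are independent and uniform in $V_d$, the decoder returns $\min\{\dist_\alpha(x,y),r+1\}$ with probability at least $1-4/q$.

\stmt{Proposition 3.} If $|X|\le n$, the restriction of \eqref{eq:hash} to $X$ is within $nmd/q$ of uniform on $V_d|_X$.

\section{Protocol for Many Parties}

\noindent\textbf{Input}: Party $j$ has $x_j\in\Sigma^N$, for $j=1,\dots,n$.

\noindent\textbf{Output}: The value $\min\{\dist(x_j,x_{j'}),r+1\}$ for every pair.

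\noindent\textbf{Protocol}:
\begin{enumerate}[leftmargin=14pt]
\item The parties agree on $r$, $\Delta$ and $q$, and share the key of a product hash $Q$. Charlie does not receive it.
\item Party $j$ sends $Q(x_j)$ to Charlie.
\item Charlie runs the decoder on each pair and reports the result to the two parties concerned.
\end{enumerate}

All answers are right with probability at least $1-n^2\gamma$, for arbitrary inputs. Privacy holds for clustered inputs. For instance, take $\Delta=r$, and suppose that any two signals are either within distance $r$ or more than $4r$ apart. Closeness is then transitive, so the input is $(r,4r+1)$-clustered. Charlie learns at most which signals match and at which positions matching signals differ. We make no privacy claim for inputs that are not clustered. As in \cite{JR}, Charlie must not collude with a key holder.

For fixed $r$, Charlie need not search through $\F_q^{r+1}$. For each $s$ he can restrict the first $s+1$ differences to $\xi_0,\dots,\xi_s$ and test whether their resultant vanishes. The resultant is a nonzero polynomial of degree $(s+1)d^s$ in the coefficients, and its vanishing is a rank condition on a matrix of size polynomial in $d$ \cite{CLO}. The proof of Proposition 2 then applies, with $4/q$ replaced by $(r+1)^2d^r/q$.

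Because the length does not depend on $N$, isometric embeddings cost no communication. The binary code of \cite{JR} transfers the protocol to the Lee distance on $\mathbb Z_k^N$ for even $k$. Unary coding transfers it to the $\ell_1$ distance between bounded integer signals. For binary signals, $\dist$ is the squared Euclidean distance.

\section{How Short the Hash Can Be}

\subsection{Privacy at Distance $2r$}

All our lower bounds use one principle. If a short piece of advice about the key lets Charlie locate many separated signals, he can try every value of the advice, and this breaks privacy.

\stmt{Proposition 4.} Consider a scheme with leakage at most $1/4$. Let $(x_j^0,x_j^1)$, $j=1,\dots,k$, be pairs of signals, with $k\le n$, such that every selection of one signal from each pair is $R$-separated. Let $W\in\{0,1\}^B$ be a function of $Q$. If there are tests $\varphi_j$ with
\[
\frac1{2k}\sum_{j=1}^k\sum_{b\in\{0,1\}}\Pp\big(\varphi_j(W,Q(x_j^b))\ne b\big)\le\frac18,
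\]
then $B\ge k/6-2$.

\medskip
A first consequence is that the separation $2r+1$ in Theorem 1(c) cannot be lowered.

\stmt{Theorem 2.} If $r<R\le2r$ and $n\ge8$, then $M^*(n,r,R)\ge n/6-2$.

\subsection{Privacy Beyond Distance $2r$}

\stmt{Theorem 3.} For fixed $r\ge1$ and $R\ge2r+1$ there are constants $c,c'>0$ such that, for all large $n$,
\[
c\,\frac{(\log n)^{r+1}}{(\log\log n)^r}\le M^*(n,r,R)\le c'(\log n)^{r+1}.
\]

\stmt{Theorem 4.} For every integer $C\ge3$ there are $c,c',n_0>0$ such that, for all $n\ge n_0$, $r\ge1$ and $2r<R\le Cr$,
\[
\Gamma^{c}\le M^*(n,r,R)\le\Gamma^{c'},\qquad\text{where }\ \Gamma=\min\left\{n,\binom{r+\lfloor\log n\rfloor}{r}\right\}.
\]
The lower bound holds for all $r<R\le Cr$.

\medskip
In this range, length $n^{o(1)}$ is therefore possible exactly when $r=o(\log n)$. Real-valued signals contain every value of $r$, so they do not share the saving.

\stmt{Corollary.} For every $\kappa>1$ there is $c>0$ with the following property. Schemes that work in Euclidean spaces of every dimension, with near distance $1$, separation $\kappa$, error $1/n$ and leakage $1/4$, need length $n^c$ for all large $n$.

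\medskip
The lower bounds rest on an inequality for arbitrary random functions. A hash of $M$ bits cannot share much information with neighbours in far more than $M$ directions, unless that information is already visible on a sparse set of points.

\stmt{Proposition 5.} Let $|\Sigma|=q$, let $Q:\Sigma^N\to\{0,1\}^M$ be any random function with $M\ge1$, and let $S\ge1$ be an integer. Let $T_1,\dots,T_w\subseteq[N]$ be nonempty sets, with $w\ge L\ge2$, such that any $L$ of them cover at least $u$ coordinates. Put $\Lambda=4^Lw^LM$. There are random strings $a_i\in\Sigma^{T_i}$ and a random set $Z\subseteq\Sigma^N$, jointly independent of $Q$, with
\[
|Z|\le\Lambda^{2^L}q^{N-u}+S
\]
and the following property. Draw $x,x'\in\Sigma^N$ and $i\in[w]$ uniformly and independently of everything else. Let $y$ be $x$ with the coordinates in $T_i$ overwritten by $a_i$, and let $W=Q|_Z$. Then
\[
\E\,I(Q(x);Q(y)\mid W)\le\frac{2LM}{w},\qquad \E\,I(Q(x');Q(y)\mid W)\le\frac MS .
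\]
The mutual information is over $Q$ alone, and the expectation is over $Z,x,x',y$.

\medskip
If $M$ is small, $W$ thus carries most of what $Q(x)$ and $Q(y)$ have in common, and it can serve as the advice in Proposition 4. This gives the general bound from which the lower bounds of Theorems 3 and 4 follow.

\stmt{Proposition 6.} Consider an $(n,r,R)$-scheme on $\Sigma^N$ of length $M$, error $\epsilon$ and leakage at most $1/4$. Assume
\[
|\Sigma|=q\ge100,\qquad N\ge4R,\qquad q^N\le n,\qquad q^{-N/8}\le\epsilon\le2^{-80}.
\]
Let $T_1,\dots,T_w\subseteq[N]$ be $r$-element sets, with $w\ge L\ge2$, such that any $L$ of them cover at least $R+r$ coordinates. If
\begin{equation}\label{eq:alphabet}
q^r\ge10^4\,M\binom NR\,(4^Lw^LM)^{2^L},
\end{equation}
then $M\ge w\log(1/\epsilon)/(160L)$.

\section{Conclusions}

Limited distances among $n$ signals can be computed under one key with hashes of polylogarithmic length, independent of the dimension, and with unconditional privacy for separated or clustered data. The separation $2r+1$ is the smallest that allows this, and the exponent $r+1$ is optimal. The saving lasts exactly as long as $r=o(\log n)$.

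Some questions remain. Can the factor $(\log\log n)^r$ in Theorem 3 be removed? Our main lower bound uses an alphabet that grows with $n$; is the exponent the same for binary signals? Can a short hash conceal the positions at which two close signals differ? Finally, our hashing time is about linear in $n$, and we do not know how far it can be reduced.

\section{Appendix - Proofs}

\stmt{Proposition 1.} $V_d|_X$ is the direct sum of the spaces $V_d|_{G_j}$.

\pf
A \emph{weighting} of degree $e$ is a family $\mu=(\mu_x)_{x\in X}$ of linear functionals on $\cP_e$. It acts on $f\in V_e$ by $\mu(f)=\sum_x\mu_x(f(x))$. Its support is $\{x:\mu_x\ne0\}$. Call $\mu$ a \emph{relation} if it vanishes on $V_e$. Call a group $G$ \emph{active} if $\mu|_G$, obtained by setting $\mu_x=0$ outside $G$, is not a relation. By duality, it suffices to show that no relation of degree $d$ has an active group.

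The restrictions of a relation to the groups sum to zero on $V_e$. So a relation with one active group has at least two, and its support has at least two points. We prove the following.

\smallskip
\emph{Claim.} If a relation $\mu$ of degree $e\ge2\Delta+1$ has an active group, then some relation of degree $e-1$ has an active group and a support at most half as large.

\smallskip
Starting from degree $d$, the claim can be applied $\lfloor\log n\rfloor$ times. The support then has fewer than two points, which is a contradiction.

To prove the claim, let $z_i$ be a most frequent symbol in coordinate $i$ among the points of the support. Choose one point from each of two active groups. Their distance $\dist_\alpha$ is at least $2(r+\Delta)+1$. Hence one of them, say $c$ in the active group $G$, has $\dist_\alpha(c,z)\ge r+\Delta+1$. Choose a set $K$ of $r+\Delta+1$ coordinates with distinct $\alpha_i$ and with $c_i\ne z_i$. For $i\in K$ define
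\[
g_i(x)=\mathbf 1[x_i=c_i]\,\ell_i\in V_1,\qquad \mu^i_x(p)=\mu_x(g_i(x)\,p)\quad(p\in\cP_{e-1}).
\]
Then $\mu^i(f)=\mu(g_if)$, so $\mu^i$ is a relation of degree $e-1$. At most half of the support of $\mu$ has $x_i=c_i$, so the support of $\mu^i$ is at most half as large. It remains to show that $G$ is active for some $\mu^i$. Otherwise $\mu|_G$ vanishes on $\sum_{i\in K}g_iV_{e-1}$. It therefore suffices to prove
\begin{equation}\label{eq:span}
V_e=\sum_{i\in K}g_iV_{e-1}\qquad\text{as spaces of functions on }G.
\end{equation}

The space $V_1$ is spanned by $\cP_1$ and the functions $t_{i,b}(x)=\mathbf 1[x_i=b]\,\ell_i$ with $i\in[N]$ and $b\ne c_i$. We have $t_{i,b}^2=\ell_it_{i,b}$, and $t_{i,b}t_{i,b'}=0$ for $b\ne b'$. A product of such functions at $\Delta+1$ distinct coordinates vanishes on $G$, because every point of $G$ is within $\Delta$ of $c$. So on $G$ the space $V_e$ is spanned by products with at least $e-\Delta\ge\Delta+1$ factors from $\cP_1$. Thus \eqref{eq:span} follows once we show that $\cP_{\Delta+1}\subseteq\sum_{i\in K}g_iV_\Delta$ on $G$.

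For $J\subseteq K$ with $|J|=\Delta+1$, put $\ell_J=\prod_{i\in J}\ell_i$. On $G$,
\[
\prod_{i\in J}(\ell_i-g_i)=\prod_{i\in J}\mathbf 1[x_i\ne c_i]\,\ell_i=0 .
\]
Expanding the left side shows that $\ell_J\in\sum_ig_iV_\Delta$ on $G$. The $r$ forms $\ell_i$ with $i\in K\setminus J$ have a common nonzero root. No $\ell_i$ with $i\in J$ vanishes there, since any $r+1$ of the forms indexed by $K$ are independent. So $\ell_J$ is nonzero at this root, and every other $\ell_{J'}$ is zero. The $\ell_J$ are therefore linearly independent. There are $\binom{r+\Delta+1}{r}=\dim\cP_{\Delta+1}$ of them, so they span $\cP_{\Delta+1}$.
\done

\stmt{Proposition 2.} With uniform $f_0,\dots,f_r\in V_d$, the decoder errs with probability at most $4/q$.

\pf
Let $t=\dist_\alpha(x,y)$, and let $\mathcal I$ be the ideal generated by the $\ell_i$ with $x_i\ne y_i$. Every modular hash has $h(x)\equiv h(y)$ modulo $\mathcal I$, and hence so does every $f\in V_d$. Conversely, if $x_i\ne y_i$ and $p\in\cP_{d-1}$, the function $f(z)=\mathbf 1[z_i=x_i]\,\ell_i\,p$ lies in $V_d$ and has $f(x)-f(y)=\ell_ip$. So the differences $f_j(x)-f_j(y)$ are independent and uniform in $\mathcal I\cap\cP_d$.

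If $t\le r$, the $t$ generators of $\mathcal I$ have a common nonzero root supported on $\xi_0,\dots,\xi_t$. The output is then at most $t$.

Now let $s<t$ with $s\le r$, and set $\xi_{s+1}=\dots=\xi_r=0$. The generators span all linear forms in the remaining variables, so the restricted differences are independent uniform forms. They all vanish at a given nonzero point with probability $q^{-r-1}$. Up to scaling there are at most $2q^s$ such points. Summing over $s\le r$ gives at most $4/q$.
\done

\stmt{Proposition 3.} On $X$, the function \eqref{eq:hash} is within $nmd/q$ of uniform on $V_d|_X$.

\pf
The space $V_d|_X$ has dimension at most $nm$ and is spanned by products of $d$ modular hashes. Given a proper subspace, choose a nonzero functional that annihilates it. The value of this functional on $h_1\cdots h_d$ is a nonzero multilinear function of $h_1,\dots,h_d$. It vanishes with probability at most $d/q$. So each new product enlarges the span, unless the span is already full, except with probability $d/q$. The $nm$ products therefore span $V_d|_X$ except with probability $nmd/q$. When they do, their uniform linear combination is uniform on that space.
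\done

\stmt{Theorem 1.} The product hash is correct and private, up to $\gamma$.

\pf
By Proposition 3 we may take $f_0,\dots,f_r$ uniform in $V_d$, at a cost of $(r+1)nmd/q$.

(a) Except with probability $\binom{r+1}{2}/q$, we have $\min\{\dist_\alpha,r+1\}=\min\{\dist,r+1\}$ for the pair $x,y$. Apply Proposition 2, and note that $4+\binom{r+1}2\le n^2R^2$.

(b) For each pair from different groups, fix $R$ positions at which it differs. Except with probability $\binom n2\binom R2/q$, each of these sets of positions has distinct $\alpha_i$. By Proposition 1, the hashes are then distributed as if each group used its own independent $f_0,\dots,f_r$, with the same $\alpha$.

This last distribution depends only on the pattern. Indeed, two groups with the same sets of differing positions are related by a permutation of $\Sigma$ in each coordinate, and such permutations preserve $V_d$.

(c) Here each group is a single point, and $V_d$ contains all constants. So each hash is uniform in $\cP_d^{\,r+1}$.
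\done

\stmt{Proposition 4.} Advice that allows guessing with average error $1/8$ has $B\ge k/6-2$ bits.

\pf
Draw $b\in\{0,1\}^k$ uniformly and let $Y_j=Q(x_j^{b_j})$. Let $\mathcal E$ be the event that some $\omega\in\{0,1\}^B$ satisfies $\varphi_j(\omega,Y_j)=b_j$ for at least $3k/4$ indices $j$. Taking $\omega=W$ and using Markov's inequality gives $\Pp(\mathcal E)\ge1/2$.

Replace $Y$ by $(Q(x_j^0))_j$. By privacy, this changes the law of $(b,Y)$ by at most $1/4$. Now $Y$ is independent of $b$. Hoeffding's inequality and a union bound over $\omega$ give $\Pp(\mathcal E)\le2^Be^{-k/8}$. Hence $2^Be^{-k/8}\ge1/4$, and the bound follows from $(\log e)/8>1/6$.
\done

\stmt{Theorem 2.} If $r<R\le2r$ and $n\ge8$, then $M^*\ge n/6-2$.

\pf
In $\{0,1\}^{3rn}$, take strings $x_j^0$ of weight $r$ and $x_j^1$ of weight $2r$, for $j\le n$, all with disjoint supports. They are $2r$-separated. Let $W=Q(0)$. Guess $b=0$ exactly when $D(W,Q(x_j^b))=1$. The error is at most $1/n\le1/8$, so Proposition 4 applies with $B=M$.
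\done

\stmt{Proposition 5.} The two conditional informations are on average at most $2LM/w$ and $M/S$.

\pf
\emph{Step 1: the set $Z$.} Let $\cJ$ be the family of nonempty subsets of $[w]$ with fewer than $L$ elements, so $|\cJ|\le w^L$. Write $T_J=\bigcup_{i\in J}T_i$. For $k\ge1$ put
\[
\nu_k=\Lambda^{2^{k-1}-1},\qquad S_k=w^LM\nu_k .
\]
Make the following uniform, independent choices.
\begin{itemize}
\item For each $i\in[w]$, a string $a_i\in\Sigma^{T_i}$.
\item For each $J\in\cJ$, a number $s_J\in\{0,\dots,S_{|J|}-1\}$ and strings $a_{J,1},\dots,a_{J,s_J}\in\Sigma^{T_J}$.
\item A number $s_0\in\{0,\dots,S-1\}$ and points $z_1,\dots,z_{s_0}\in\Sigma^N$.
\end{itemize}
For a string $a$ on a set of coordinates, let $[a]:\Sigma^N\to\Sigma^N$ be the map that overwrites those coordinates by $a$. We define \emph{words}, which are formal compositions of such maps, and their \emph{types}:
\begin{itemize}
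\item $[a_i]$ is a word of type $\{i\}$.
\item Let $\sigma$ be a word of type $J'\in\cJ$. If $J\in\cJ$, $|J|\le|J'|$, $J\not\subseteq J'$ and $t\le s_J$, then $\sigma\circ[a_{J,t}]$ is a word of type $J'\cup J$.
\end{itemize}
A word is \emph{short} if its type has fewer than $L$ elements, and \emph{long} otherwise. In the second rule, $J'\cup J$ strictly contains both $J$ and $J'$. We use two facts.
\begin{enumerate}[label=(\roman*)]
\item A word of type $J$ overwrites exactly the coordinates in $T_J$.
\item For each $J$, a word uses at most one of the strings $a_{J,t}$, and at most once. If it uses one, its type strictly contains $J$.
\end{enumerate}

At most $\nu_k$ words have a given type of size $k<L$. This is clear for $k=1$. For larger $k$ there are at most $4^k$ choices of $(J',J)$, so by induction the count is at most
\[
4^k\nu_{k-1}S_{k-1}\le\Lambda\nu_{k-1}^2=\nu_k .
\]
A long word is a short word extended by one string. So the number of long words is at most
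\[
(w^L\nu_{L-1})(w^LS_{L-1})\le\Lambda^3\nu_{L-1}^2\le\Lambda^{2^L}.
\]
Let $Z$ consist of the images of all long words and the points $z_1,\dots,z_{s_0}$. By (i), each image has at most $q^{N-u}$ points. This gives the stated bound on $|Z|$.

\smallskip
\emph{Step 2: approximate conditional independence.} For $J\in\cJ$, let $X_J$ be the list of the hashes $Q(\sigma(x))$ over all words $\sigma$ of type $J$. Then $H(X_J)\le M\nu_{|J|}$. Define
\[
P_J=\big(W,\,(X_{J'})_{J'\supsetneq J}\big),\qquad E_J=\big(W,\,(X_{J'})_{J'\ne J,\ |J'|\ge|J|}\big),
\]
where $J'$ ranges over $\cJ$. We claim that
\begin{equation}\label{eq:local}
\E\,I(X_J;E_J\mid P_J)\le w^{-L}.
\end{equation}

Fix $x$ outside $T_J$, and fix all choices of Step 1 other than $s_J$ and the strings $a_{J,t}$. For $a\in\Sigma^{T_J}$, consider the words that would use $a_{J,1}$, and substitute $a$ for $a_{J,1}$ in each. Let $Y(a)$ consist of $Q(\sigma(x))$ for the short words $\sigma$ among them, and of the restriction of $Q$ to the image of each long one.

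Let $F$ be the part of $P_J$ that comes from the points $z_t$ and from words using no $a_{J,t}$. By (ii), $P_J$ carries the same information as
\[
\big(F,\,Y(a_{J,1}),\dots,Y(a_{J,s_J})\big).
\]
By (i) and (ii), the variables $X_J$, $F$ and $Y(a)$, for fixed $a$, depend neither on $x|_{T_J}$ nor on $s_J$ and the strings $a_{J,t}$.

An entry of $E_J$ that is not in $P_J$ has the form $Q(\sigma(x))$, where $\sigma$ has a type $J'\in\cJ$ with $|J'|\ge|J|$ and $J\not\subseteq J'$. Such a $\sigma$ may be extended by $[a_{J,1}]$. For $a=x|_{T_J}$ we have $(\sigma\circ[a])(x)=\sigma(x)$. So this entry is determined by $Y(x|_{T_J})$, whether the extended word is short or long. Therefore
\[
I(X_J;E_J\mid P_J)\le I\big(X_J;\,Y(x|_{T_J})\ \big|\ F,Y(a_{J,1}),\dots,Y(a_{J,s_J})\big).
\]
The string $x|_{T_J}$ is uniform and independent of the other choices, so it is distributed as a further sample $a_{J,s_J+1}$. The expectation of the right side is thus
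\[
\frac1{S_{|J|}}\,\E\sum_{s=0}^{S_{|J|}-1}I\big(X_J;\,Y(a_{J,s+1})\ \big|\ F,Y(a_{J,1}),\dots,Y(a_{J,s})\big).
\]
By the chain rule, this is at most $M\nu_{|J|}/S_{|J|}=w^{-L}$. This proves \eqref{eq:local}.

\smallskip
\emph{Step 3: summing over directions.} Order $\cJ$ by decreasing size, breaking ties arbitrarily. Let $B_J$ consist of $W$ and all $X_{J'}$ with $J'$ before $J$. For $i\in J$, let $B_J^i$ consist of $W$ and those among these $X_{J'}$ with $i\in J'$. As collections of variables,
\[
P_J\subseteq B_J^i\subseteq B_J\subseteq E_J .
\]
Since conditioning reduces entropy,
\begin{align*}
I(Q(x);X_J\mid B_J^i)&\le H(X_J\mid P_J)-H(X_J\mid B_J,Q(x))\\
&\le I(X_J;E_J\mid P_J)+I(Q(x);X_J\mid B_J).
\end{align*}
Fix $i$ and sum over the sets $J\ni i$. By the chain rule, the left sides add up to $I(Q(x);(X_J)_{J\ni i}\mid W)$, which is at least $I(Q(x);X_{\{i\}}\mid W)$.

Now sum over $i$. Each $J$ is counted fewer than $L$ times, and the chain rule gives $\sum_JI(Q(x);X_J\mid B_J)\le M$. With \eqref{eq:local} and $|\cJ|\le w^L$, we obtain
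\[
\E\sum_{i=1}^wI(Q(x);X_{\{i\}}\mid W)\le L(M+1)\le2LM .
\]
Since $X_{\{i\}}=Q([a_i](x))$, this is the first inequality.

\smallskip
\emph{Step 4: independent points.} Fix everything except $x'$, $s_0$ and the points $z_t$. Then $W$ consists of a fixed part together with $Q(z_1),\dots,Q(z_{s_0})$, and $x'$ is distributed as $z_{s_0+1}$. Averaging over $s_0$ and using the chain rule as in Step 2 gives the bound $H(Q(y))/S\le M/S$.
\done

\stmt{Proposition 6.} Under \eqref{eq:alphabet} and the other stated conditions, $M\ge w\log(1/\epsilon)/(160L)$.

\pf
Correctness forces $M\ge1$. Suppose the bound fails. Then $\eta=2LM/w$ satisfies $\eta+1\le\log(1/\epsilon)/40$, because $\log(1/\epsilon)\ge80$.

\smallskip
\emph{The advice.} A uniform point lies within distance $R$ of a given point with probability at most
\[
v=\binom NRq^{R-N}\le2^Nq^{-3N/4}\le q^{-N/2}.
\]
Condition \eqref{eq:alphabet} gives $q^{N/4}\ge q^r\ge2\cdot10^4M^2$. Also $\epsilon^2\ge q^{-N/4}$. Hence
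\[
v\le\frac{\epsilon^2}{2\cdot10^4M^2}\le\epsilon .
\]
Apply Proposition 5 with $u=R+r$ and $S=\lceil M/\epsilon^2\rceil$. By \eqref{eq:alphabet} and the last display, the length of $W$ is
\begin{equation}\label{eq:advice}
M|Z|\le M\Lambda^{2^L}q^{N-R-r}+\frac{2M^2}{\epsilon^2}\le\frac{2\cdot10^{-4}}{v}.
\end{equation}

\smallskip
\emph{The test.} Given $Z$ and $y$, define for each string $\theta\in\{0,1\}^M$
\[
p(\theta)=\Pp\big(D(\theta,Q(y))=1\mid W\big).
\]
The test says ``near'' on $\theta$ if $p(\theta)\ge\sqrt\epsilon$, and ``far'' otherwise. We show that it usually says near on $Q(x)$ and far on $Q(x')$. In the next two paragraphs, probabilities include the choice of $Z,x,x',y$.

The mean of $p(Q(x'))$ is the probability that $D$ accepts when $Q(x')$ and $Q(y)$ are resampled independently given $W$ and the positions. By Pinsker's inequality, this differs from the true acceptance probability by at most $\sqrt{M/S}\le\epsilon$. The true probability is at most $\epsilon+v\le2\epsilon$. By Markov's inequality, the test errs on $Q(x')$ with probability at most $3\sqrt\epsilon$.

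Next let $\mathcal E$ be the event that $D(Q(x),Q(y))=1$ and $p(Q(x))<\sqrt\epsilon$. If $Q(x)$ and $Q(y)$ are resampled independently in the same way, $\mathcal E$ has probability at most $\sqrt\epsilon$. The relative entropy of the true law with respect to the resampled law is at most $\eta$. Data processing, applied to the indicator of $\mathcal E$, gives $\Pp(\mathcal E)\log(1/\sqrt\epsilon)-1\le\eta$. So $\Pp(\mathcal E)\le1/20$. We always have $\dist(x,y)\le r$, and $\Pp(x=y)\le1/q$. The test therefore errs on $Q(x)$ with probability at most $1/20+\epsilon+1/q$.

The average of the two error probabilities is less than $0.04$.

\smallskip
\emph{Many separated pairs.} Let $k_0=\lfloor1/(400v)\rfloor$, so $k_0\le q^N\le n$. Using one choice of $Z$ and the strings $a_i$, draw $k_0$ independent copies $(x_j,x_j',y_j)$ of $(x,x',y)$. Call $j$ \emph{bad} if $x_j$ or $x_j'$ is within distance $R$ of some $x_{j'}$ or $x'_{j'}$ with $j'\ne j$. This has probability at most $4k_0v\le0.01$.

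We can therefore fix $Z$ and all the points so that the fraction of bad indices plus the average error of the tests is at most $0.05$. Discard the bad indices. There remain $k\ge0.95k_0$ pairs $(x_j,x_j')$, with average error at most $1/19$, and every selection from them is $R$-separated. By Proposition 4, and because $1/v\ge2^{80}$,
\[
M|Z|\ge\frac k6-2>\frac{3\cdot10^{-4}}{v}.
\]
This contradicts \eqref{eq:advice}.
\done

\stmt{Theorem 3.} For fixed $r$ and $R\ge2r+1$, $M^*$ is $O(\log^{r+1}n)$ and $\Omega(\log^{r+1}n/(\log\log n)^r)$.

\pf
For the upper bound, use Theorem 1 with $\Delta=0$ and $\gamma\le\min\{1/n,1/8\}$, and apply \eqref{eq:length}. The decoder accepts when its output is at most $r$.

For the lower bound, write $\lambda=\log n$ and $M=M^*$. We may assume $M\le\lambda^{r+1}$. Let $T_1,\dots,T_w$ be all the $r$-subsets of $[N]$, and let $L=\binom{R+r-1}{r}+1$. Any $L$ of these sets cover at least $R+r$ coordinates.

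For every $N\le\lambda$, the right side of \eqref{eq:alphabet} is at most $\lambda^{c_1}$, where $c_1$ depends only on $r$ and $R$. Choose
\[
q=\lceil\lambda^{c_1}\rceil,\qquad N=\lfloor\lambda/\log q\rfloor,\qquad\epsilon=n^{-1/16}.
\]
For large $n$ we have $\sqrt n\le q^N\le n$, and all hypotheses of Proposition 6 hold. A scheme with error $1/n$ also has error $\epsilon$. Therefore
\[
M\ge\binom Nr\frac{\lambda}{2560L}.
\]
Since $N=\Theta(\lambda/\log\lambda)$, this is the claimed bound.
\done

\stmt{Theorem 4.} For $2r<R\le Cr$, $M^*=\Gamma^{\Theta(1)}$.

\pf
Write $\lambda=\log n$ and $M=M^*$. Constants may depend on $C$, and $n$ is large.

\smallskip
\emph{Upper bound.} Suppose $r\le\lambda$. Then $m=\binom{r+\lfloor\lambda\rfloor}{r}$ satisfies $\lambda\le m\le n^2$, so \eqref{eq:length} with $\Delta=0$ gives $M\le m^{O(1)}\le\Gamma^{O(1)}$.

Suppose $r>\lambda$, so that $\Gamma\ge n/2$. We use coordinate sampling \cite{IM}. Take $k=\lceil n^3\ln n\rceil$ independent sets of coordinates. Each set contains each coordinate independently with probability $p$, where $(1-p)^r=n^{-3}$. For each set, apply an independent random function with $\lceil\log(2nk)\rceil$ output bits to the restriction of the signal. The decoder accepts if the outputs agree for some set.

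A near pair is missed with probability at most $(1-n^{-3})^k\le1/n$. A pair at distance more than $2r$ agrees on a given set with probability at most $n^{-6}$. So it is accepted with probability at most $kn^{-6}+1/(2n)\le1/n$. The hashes of a separated tuple are within $kn^{-4}=o(1)$ of uniform. Hence $M\le n^4$.

\smallskip
\emph{Lower bound for small $r$.} Let $r<R\le Cr$ and $r\le\lambda/A_0$, where $A_0$ is a large constant. Put
\[
A=\lfloor\sqrt{\lambda/r}\rfloor,\qquad N=rA,\qquad L=2(C+1).
\]
Identify the coordinates with $[r]\times[A]$. At most $2^rA^{r-r/L}$ functions $[r]\to[A]$ agree with a given one at more than $r/L$ points. A greedy choice therefore gives $w$ functions, with
\[
A^r\ge w\ge2^{-r}A^{r/L}\ge A^{r/(2L)},
\]
whose graphs $T_1,\dots,T_w$ have pairwise intersections of size at most $r/L$. Any $L$ of the graphs cover at least $Lr-\binom L2r/L\ge(C+1)r\ge R+r$ coordinates.

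Suppose $M\le w$. Since $\binom NR\le(eA)^{Cr}$, the right side of \eqref{eq:alphabet} is at most $A^{c_2r}$ for an integer constant $c_2$. Take $q=A^{c_2}$ and $\epsilon=2^{-80}$. For large $A_0$ we have $N\log q=c_2rA\log A\le\lambda$, so $q^N\le n$. The other hypotheses of Proposition 6 hold as well, and it gives $M\ge w/(2L)$. This inequality also holds trivially when $M>w$. Thus
\begin{equation}\label{eq:smallr}
\log M\ge\frac r{4L}\log A=\Omega\Big(r\log\frac\lambda r\Big).
\end{equation}
Since $\log\Gamma\le r\log(e(1+\lambda/r))$, this is $\Omega(\log\Gamma)$.

\smallskip
\emph{Lower bound for large $r$.} Choose $A_0$ large enough for the previous case with $2C$ in place of $C$. Let $r_0=\lfloor\lambda/A_0\rfloor$ and $r>r_0$. Put
\[
t=\lceil r/r_0\rceil,\qquad r'=\lfloor r/t\rfloor,\qquad R'=\lceil R/t\rceil .
\]
Then $r_0/4\le r'\le r_0$ and $r'<R'\le2Cr'$. Repeating each coordinate $t$ times turns an $(n,r,R)$-scheme into an $(n,r',R')$-scheme of the same length. By \eqref{eq:smallr}, $\log M=\Omega(r')=\Omega(\lambda)$. This is $\Omega(\log\Gamma)$, because $\Gamma\le n$.
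\done

\stmt{Corollary.} Euclidean schemes with a constant gap $\kappa>1$ need length $n^{\Omega(1)}$.

\pf
Let $r=\lceil\log n\rceil$ and $R=\lceil\kappa^2r\rceil$. Replace each symbol by its indicator vector divided by $\sqrt{2r}$. Squared Euclidean distance then equals $\dist/r$, so a Euclidean scheme gives an $(n,r,R)$-scheme. Apply the lower bound of Theorem 4, where $\Gamma\ge n/2$.
\done

\end{document}
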